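# Mean-Square Lateral String Stability Under Noisy Onboard Sensing: Critical Gap, Optimal Error, and Limits of Linear Control

Claude

*Autonomous unpublished manuscript*

## Abstract

In a tight platoon, a follower may see nothing of the planned path except the track left by its predecessor. Existing analyses of particular controllers find that lateral errors then accumulate, and they turn to vehicle-to-vehicle (V2V) communication as the remedy. This paper asks what the best controller can do without V2V. We consider the linear bicycle model with exact self-localization and a common clock. Each follower records its predecessor's position in white noise of intensity $\sigma^2$, and every track has curvature at most $K$. The desired path has curvature at most $\kappa<K$ and is known only to the lead vehicle, over a finite horizon. Controllers may be nonlinear and may differ between vehicles.

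We prove that there is a critical gap $\Delta_c=c_*(\sigma/K)^{2/5}$, where $c_*\in[1.53,3.24]$ is a universal constant. For every gap $\Delta>\Delta_c$, some strategy keeps the largest error of an infinite platoon bounded in mean square, uniformly along the road. For $\Delta<\Delta_c$, the optimal worst-case root-mean-square error with $m$ followers is asymptotic to
$$\frac{\kappa(K+\kappa)}{2(K-\kappa)}(\Delta_c-\Delta)^2m^2 .$$
Linear strategies fail at every gap. Even without a curvature limit, their optimal error at any positive gap has order $m^{2/5}$.

## 1. Introduction

Whether a platoon can be lengthened safely depends on how errors pass from one vehicle to the next. For spacing errors, this is the subject of *string stability* (Chu, 1974; Swaroop and Hedrick, 1996). The longitudinal theory covers disturbances on every vehicle (Besselink and Johansson, 2017) and includes impossibility results for broad classes of nonlinear controllers (Farnam and Sarlette, 2018).

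The theory of *lateral string stability* is more recent. Liu et al. (2026) showed that their feedback law amplifies errors when only the predecessor's track is used. Li, Darbha and Zhou (2026a) compared vehicles at a common arc length. They proved that a feedback-feedforward strategy based on onboard sensing cannot attenuate errors, proposed learning from the predecessor over V2V, and described the first result as a fundamental limitation of onboard sensing. Li, Darbha and Zhou (2026b) treated heterogeneous vehicles. Kumar, Li and Darbha (2026) showed that errors can accumulate even under a non-amplifying predecessor-following law, and used the leader's track to bound them. These studies leave three matters open:

- The negative results concern specific linear controllers, so they do not separate a limitation of the controller from a limitation of the information.
- They do not determine how sensor accuracy and steering authority restrict what is achievable.
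- They do not give a minimum gap for lateral stability, comparable to the minimum headway of longitudinal control.

Our starting point is an observation of Li, Darbha and Zhou (2026a, Subsection 2.6). A follower does not need information about a road location until it arrives there, so the gap hides communication delay. Without a radio, the same allowance can be spent on removing sensor noise. This suggests a question: *is there a gap beyond which V2V is unnecessary?*

The contributions of this paper, all for the model of Section 2, are:

1. A critical gap for mean-square lateral string stability over all causal controllers. It does not depend on the curvature bound of the desired path.
2. A *signal-to-follower* strategy that bounds the errors of all vehicles simultaneously at every larger gap.
3. The exact leading term of the optimal error at every smaller gap.
4. The optimal growth order for linear strategies, including time-varying and heterogeneous ones.

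Several ideas are borrowed. Signaling through control actions goes back to Witsenhausen (1968), and Lipsa and Martins (2011) studied it for chains. The reciprocal of our critical gap is an *information velocity*. Scarlett (2026) characterized this quantity for discrete memoryless channels, and Subsection 3.2 adapts his argument to vehicle tracks. We also use the recursive majority relays of Ling and Scarlett (2021) and the tree-code and backspace method of Rajagopalan and Schulman (1994). Sahai and Mitter (2006) used codes of this kind for tracking. These results do not settle the platoon problem. Here the channel has memory, the message never ends, and each relay must track the message with the same saturated input that it uses to transmit it, even when $\kappa$ is arbitrarily close to $K$.

Section 2 formulates the problem. Section 3 defines stability and the critical gap. Section 4 contains the stability analysis, Section 5 gives numerical values, and Section 6 concludes.

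## 2. Formulation of the lateral control problem under onboard sensing

The lead vehicle has index $0$ and the followers have indices $1,\dots,m$. All travel at speed $v_x$, with a constant gap $\Delta\ge0$ between centers of gravity. We measure time by the distance $t\ge0$ traveled since the start, so vehicle $i$ is at road position $l=t-i\Delta$.

### 2.1. Track dynamics model

Let $Y(t)$ and $\theta(t)$ be the lateral position and heading of a vehicle, and let $\delta_f$ be its steering angle. The linear bicycle model, with zero initial state, is
$$
\begin{aligned}
m_vv_x^2Y''+(C_f+C_r)(Y'-\theta)+(aC_f-bC_r)\theta'&=C_f\delta_f,\\
I_zv_x^2\theta''+(aC_f-bC_r)(Y'-\theta)+(a^2C_f+b^2C_r)\theta'&=aC_f\delta_f .
\end{aligned}\tag{1}
$$
Here $m_v$ and $I_z$ are the mass and yaw inertia, $C_f,C_r$ are the cornering stiffnesses, and $a,b$ are the distances to the axles. Eliminating $\delta_f$ gives
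$$
\theta'=\frac{am_vv_x^2s+(a+b)C_r}{d(s)}\,Y'',\qquad
Y'-\theta=\frac{I_zv_x^2s+b(a+b)C_r-am_vv_x^2}{d(s)}\,Y'',
$$
where $d(s)=I_zv_x^2s^2+b(a+b)C_rs+(a+b)C_r$ is Hurwitz. By the first line of (1), $\delta_f$ is a stable causal function of $Y''$. We therefore take the curvature $Y''$ as the control input.

A track is **admissible** if it vanishes for $t\le0$ and has a $K$-Lipschitz derivative. This is a lateral acceleration limit of $Kv_x^2$. A **desired path** is a function $r$ that vanishes for $l\le0$ and has a $\kappa$-Lipschitz derivative, where $0<\kappa<K$. Errors are compared at a common road position:
$$y_i(l)=Y_i(l+i\Delta),\qquad e_i(l)=y_i(l)-r(l).$$

### 2.2. Onboard sensing mode and control strategies

Follower $i$ observes only the record
$$Z_i(t)=\int_0^tY_{i-1}(u)\,du+\sigma W_i(t),\tag{2}$$
where $\sigma>0$ and the $W_i$ are independent standard Brownian motions.

A **strategy** assigns an admissible track to each vehicle. The lead track on $[0,t]$ is a function of $r$ on $(-\infty,t+H]$, where the planning horizon $H\in[0,\infty)$ is fixed. The track of follower $i$ on $[0,t]$ is a Borel function of $Z_i$ on $[0,t]$. These functions may depend on $i$, $m$ and $t$.

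**Remark 1.** Each vehicle knows its own state exactly, and there are no process disturbances or actuator dynamics. We use the linear model (1) with no restriction on slopes. It describes a physical vehicle only while the angles remain small.

## 3. Lateral string stability

### 3.1. Definition of mean-square lateral string stability

Sensor noise enters at every vehicle, so we require a uniform bound rather than a contraction from one vehicle to the next.

**Definition 1.** A strategy for the infinite platoon is *mean-square lateral string stable* if $\sup_{r,l,i}\mathbb E\,e_i(l)^2<\infty$. The optimal error with $m$ followers is
$$\mathcal E_m=\inf_{\text{strategies}}\ \sup_{r,\,l}\ \max_{0\le i\le m}\big(\mathbb E\,e_i(l)^2\big)^{1/2}.$$

Let $\ell=(\sigma/K)^{2/5}$. Measuring longitudinal distances in units of $\ell$ and lateral distances in units of $K\ell^2$ reduces the problem to $K=\sigma=1$, with $\kappa$ replaced by $\kappa/K$. All proofs except that in Appendix B use these units.

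### 3.2. Definition of the critical gap

An **$n$-hop relay** consists of two admissible lead tracks, representing the two values of a bit, together with causal laws for the followers. Let $F_n(t)$ be the supremum, over such relays, of the total variation distance between the two distributions of $Z_n|_{[0,t]}$. Set $F_n(t)=0$ for $t\le0$. The function $F_n$ is nondecreasing, and $1-F_n(t)$ is the infimum of the sum of the two error probabilities when vehicle $n$ guesses the bit at time $t$. Define
$$\mu_n=\int_0^\infty\big(1-F_n(t)\big)\,dt,\qquad \Delta_c=\sup_{n\ge1}\frac{\mu_n}{n}.\tag{3}$$
This definition involves neither $\kappa$ nor $H$.

**Lemma 1.** *Suppose two admissible lead tracks agree on $[0,u]$. For any follower laws, the two distributions of $Z_n|_{[0,t]}$ are within $F_n(t-u)$ in total variation.*

*Proof.* Use the same noise on $[0,u]$ in both cases. All tracks and records then agree on $[0,u]$, which settles $t\le u$. For $t>u$, condition on this noise. Subtract from each track its tangent line at $u$, subtract the corresponding integral from the increments of each record, and move the time origin to $u$. The result is an $n$-hop relay. Averaging over the conditioning proves the claim, since total variation is convex. ∎

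We use the maximal agreement coupling (Völlering, 2016, Theorem 1.2). It states that two random sequences in a Polish space can be coupled so that, simultaneously for all $j$, their first $j$ terms disagree with probability equal to the total variation distance between the distributions of those terms.

**Lemma 2.** *If $c<\Delta_c$, then $F_n(cn)\to0$ exponentially fast. If $c>\Delta_c$, then $F_n(cn)\to1$.*

*Proof.* Let $c<\Delta_c$. Choose $\nu$ and $\eta>0$ with $\mu_\nu-\eta>c\nu$. Let $U\in\{0,\eta,2\eta,\dots,\infty\}$ satisfy $\mathbb P(U\ge j\eta)=1-F_\nu(j\eta)$. Then $\mathbb EU\ge\mu_\nu-\eta$.

In a $(\nu+n)$-hop relay, cut the two versions of $Z_\nu$ into segments of length $\eta$ and apply the coupling. The last grid point up to which they agree stochastically dominates $U$. The two tracks of vehicle $\nu$ agree up to that point, so Lemma 1 gives $F_{\nu+n}(t)\le\mathbb EF_n(t-U)$. Iterating with independent copies of $U$,
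$$F_n(t)\le\mathbb P\big(U_1+\dots+U_{\lfloor(n-1)/\nu\rfloor}<t\big).$$
The Chernoff bound proves the first claim.

For $0\le c_1<\Delta_c<c$, monotonicity gives
$$\Delta_c\ge\mu_n/n\ge c_1\big(1-F_n(c_1n)\big)+(c-c_1)\big(1-F_n(cn)\big).$$
Let $n\to\infty$ and then $c_1\uparrow\Delta_c$ to obtain the second claim. ∎

**Proposition 3.** *$\Delta_c=c_*(\sigma/K)^{2/5}$ for a universal constant $c_*\in[1.53,3.24]$.*

*Proof.* The form of $\Delta_c$ follows from scaling.

For one hop, the two records are Gaussian, and their total variation distance increases with the $\mathcal L_2$ distance between the lead tracks. The best tracks are therefore $\pm t^2/2$. With $N$ standard normal, $1-F_1(t)=\mathbb P(N^2>t^5/20)$. Hence
$$c_*\ge\mu_1=\mathbb E\big[(20N^2)^{1/5}\big]=40^{1/5}\,\Gamma(7/10)/\sqrt\pi>1.53 .$$

For the upper bound, use the pulse with curvature $+1,-1,+1$ on $[0,3],[3,9],[9,12]$. It ends with zero position and slope. A bit is sent as the sign of this pulse. Each follower applies a matched filter to the first 3 units and then starts its own pulse. It errs with probability $\mathbb P(N>\sqrt{3^5/20})<2.7\times10^{-4}$.

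Call 200 such hops a level-0 relay. A level-$j$ relay will have $n_j=200\cdot6^j$ hops, duration $t_j$, and error probability at most $p_j$ for either bit. It will use each link only during a fixed interval of length $L_j=12\cdot3^j$. Initially $t_0=600$ and $p_0=0.054$.

To form level $j+1$, run level $j$ three times with shifts $0,L_j,2L_j$, and let the last vehicle take a majority. The runs use disjoint noise increments, so their errors are independent. Then place six such blocks in series. This gives
$$p_{j+1}=18p_j^2,\qquad t_{j+1}=6(t_j+2L_j).$$
Since $18p_0<1$, we have $p_j\to0$. Also $t_j/n_j=3+0.12\sum_{k<j}2^{-k}<3.24$. Thus $F_{n_j}(3.24\,n_j)\to1$, and Lemma 2 yields $c_*\le3.24$. ∎

## 4. Mean-square lateral string stability analysis

Table 1 summarizes the results of this section.

*Table 1. Achievability of stability (✓ or ✗) and order of the optimal error.*

| Strategies | $0<\Delta<\Delta_c$ | $\Delta>\Delta_c$ |
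|---|---|---|
| Arbitrary, curvature at most $K$ | ✗, $m^2$ | ✓, bounded |
| Linear, no curvature limit | ✗, $m^{2/5}$ | ✗, $m^{2/5}$ |

**Theorem 4.** *Consider the platoon of Section 2, with $0<\kappa<K$, $\sigma>0$ and $0\le H<\infty$.*

*(a) If $\Delta>\Delta_c$, there are a strategy for the infinite platoon and a constant $C$ such that, for every desired path, every $l$ and every $z\ge0$,*
$$\mathbb P\Big(\sup_{i\ge0}|e_i(l)|>z\Big)\le Ce^{-\sqrt z/C}.$$
*In particular, this strategy is mean-square lateral string stable.*

*(b) For every $\Delta\ge0$,*
$$\lim_{m\to\infty}\frac{\mathcal E_m}{m^2}=\frac{\kappa(K+\kappa)}{2(K-\kappa)}\,(\Delta_c-\Delta)_+^2 .\tag{4}$$
*In particular, no strategy is mean-square lateral string stable when $\Delta<\Delta_c$.*

Subsection 4.1 proves the lower bound in (4). Subsection 4.2 proves the upper bound and part (a).

### 4.1. Arbitrary strategies below the critical gap

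Fix $\Delta<c<\Delta_c$ and put $D=(c-\Delta)m-H$, which is positive for large $m$. Consider a strategy with worst-case error $E$. For the lower bound we may assume $E=O(m^2)$.

Take $r(l)=\kappa l_+^2/2$ and let $\bar y=\mathbb Ey_m$. Since $|\bar y-r|\le E$, the mean value theorem gives a point $l_1\in[H+D,\,H+D+m^2]$ with
$$|\bar y'(l_1)-r'(l_1)|\le2E/m^2=O(1).$$
Let $\tilde r$ agree with $r$ up to $l_0=l_1-D$ and have curvature $-\kappa$ afterwards. At $l_1$, the difference $r-\tilde r$ has value $\kappa D^2$ and slope $2\kappa D$.

The lead tracks for $r$ and $\tilde r$ agree until time $l_0-H$. Vehicle $m$ reaches $l_1$ exactly $cm$ later. By Lemmas 1 and 2, the two distributions of $(y_m(l_1),y_m'(l_1))$ are exponentially close. Admissibility bounds both coordinates by a polynomial in $m$, so their means differ by $o(1)$.

Let $f$ be the mean error of vehicle $m$ under $\tilde r$. We have shown that
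$$f(l_1)\ge\kappa D^2-E-o(1),\qquad f'(l_1)\ge2\kappa D-O(1).$$
Beyond $l_1$ we have $f''\ge-(1-\kappa)$. Therefore
$$E\ge\sup f\ge f(l_1)+\frac{f'(l_1)^2}{2(1-\kappa)}\ge\kappa D^2\,\frac{1+\kappa}{1-\kappa}-E-O(m).$$
Solve for $E$, divide by $m^2$, and let $m\to\infty$ and then $c\uparrow\Delta_c$. This proves the lower bound in (4). ∎

**Remark 2.** The failure does not require large maneuvers. Fix an obstacle at position $l$ and any two desired paths. The corresponding distributions of the track of vehicle $m$ up to the obstacle differ by at most $F_m(l+m\Delta)$, which is exponentially small when $\Delta<\Delta_c$. The rear of the platoon therefore behaves almost identically whether or not the leader swerved.

### 4.2. Signal-to-follower strategy

The strategy alternates between long steering intervals and short signaling intervals. The signals carry the lead vehicle's steering decisions, from which each follower reconstructs the desired path.

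We first need a tracker that tolerates occasional large estimation errors. For $\xi=(x,v)$, write $\langle\xi\rangle=|x|^{1/2}+|v|$.

**Lemma 5.** *Let $0\le\kappa'<\beta\le1$. There are a Borel map $\psi:\mathbb R^2\to\{\pm1\}$ and constants $C,\eta>0$ with the following property. Suppose the sequences $\xi_k=(x_k,v_k)$ and $\hat\xi_k$ satisfy $\xi_0=0$ and*
$$|x_{k+1}-x_k-v_k|\le1,\qquad|v_{k+1}-v_k-\beta\psi(\hat\xi_k)|\le\kappa'.$$
*Then, for all $k\ge1$,*
$$\langle\xi_k\rangle\le C+C\max_{j<k}\big(\langle\hat\xi_j-\xi_j\rangle-\eta(k-j)\big)_+ .$$

*Proof.* See Appendix A. ∎

We also use tree codes (Schulman, 1996). For some integer $B$, the edges of the infinite 16-ary tree can be labeled by $B$-bit words with the following property. If two paths of equal length from the root share all but their last $j$ edges, then their labels differ in at least $j/2$ of those positions. (Schulman's alphabet does not depend on the depth, so the infinite code exists by compactness.) Consequently, minimum-distance decoding can fail only if, for some $j$, at least $j/4$ of the last $j$ received labels are wrong.

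#### 4.2.1. Controller design

Fix $\Delta_c<c<c'$, and fix $\alpha>0$ with $\kappa':=(1+2\alpha)\kappa<1$. Choose positive integers $J$ and then $M$ such that
$$\beta:=1-\frac{4B+1}{J}>\kappa',\qquad M>\frac{2Jc}{c'-c}.\tag{5}$$

Put $T=c\nu$ and $P=JT$, where $\nu$ is a large integer. By Lemma 2, there is a $\nu$-hop relay whose last vehicle has a test at time $T$ with error probabilities summing to at most $p$, where $p\to0$ as $\nu\to\infty$. Each earlier follower also has such a test, because the last record is generated from that follower's record and independent noise. Fix $\nu$ so large that
$$BMp+112M\nu/T^5\le2^{-56}.\tag{6}$$

**(a) Schedule.** Vehicle $i$ drives straight until $\tau_i=\lfloor i/\nu\rfloor T$. Its round $k\ge0$ is the interval $[\tau_i+kP,\tau_i+(k+1)P]$. A round consists of a preamble of length $T$, then $B$ windows of length $4T$, then a steering interval of length $\beta P$.

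Write $Y_i=q_i+w_i$. The base track $q_i$ has curvature $u_{i,k}\in\{\pm1\}$ in the steering interval of round $k$, and zero curvature outside steering intervals. The signal $w_i$ vanishes outside the windows. In the first quarter of a window it is the relay track specified in step (b). The other three quarters repeat the curvature of the first with signs $-,-,+$. If the position and slope of $w_i$ after the first quarter are $(x,v)$, then after the others they are
$$(vT,0),\qquad(vT-x,-v),\qquad(0,0).$$
The curvatures of $q_i$ and $w_i$ act on disjoint intervals, so $Y_i$ is admissible for every noise realization.

**(b) Transport of bits.** At the start of a round, $q_{i-1}$ has value in $(T^2/2)\mathbb Z$ and slope in $T\mathbb Z$. It remains affine throughout the preamble and the windows. Follower $i$ estimates this line from the preamble by least squares, rounds to the lattice, and removes the result from its record. The two estimates have variances $4/T$ and $12/T^3$. By Chebyshev's inequality, rounding fails with probability at most $112/T^5$.

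In each window, the vehicles $j\nu,\dots,(j+1)\nu$ run the chosen relay, with vehicle $j\nu$ as sender, and each follower applies its test. The test of vehicle $(j+1)\nu$ finishes exactly when its own corresponding window begins. It forwards the decided bit unless it is a **station**, meaning that its index is a multiple of $M\nu$. Stations send their own bits. Thus, in every round, station $g-1$ sends a $B$-bit label to each member of **group** $g$, the vehicles with $(g-1)M\nu<i\le gM\nu$.

**(c) Transport of the path.** At the start of round $k$, vehicle $i$ holds a string $S_i(k)$ over $\{\pm1\}$, initially empty. The lead vehicle holds $S_0(k)=(u_{0,0},\dots,u_{0,k-1})$.

A *move* is a pair of operations, each of which appends $+1$, appends $-1$, deletes the last letter if there is one, or does nothing. There are 16 moves. A station's successive moves define a path in the code tree. In round $k$, it sends the label of the move that produced its current string, with an idle move in round 0.

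After round $k$, each follower decodes all labels received so far by minimum distance. This gives an estimate of the string that the station ahead held at the start of round $k$. The follower moves its own string two steps along the shortest path toward that estimate in the binary tree of strings, stopping if it arrives.

**(d) Steering.** Let $D_i=(c'-\Delta)_+\,i$ and define the reference path
$$\rho_i(l)=(1+\alpha)\,r(l-D_i)-\alpha\,r(l-D_i-D_i/\alpha).$$
This is a linear extrapolation of $r$ from two earlier points, and it equals $r$ if $D_i=0$. The interpolation error formula gives
$$|\rho_i''|\le\kappa',\qquad|\rho_i-r|\le\tfrac{\kappa}{2}\big(1+\tfrac1\alpha\big)D_i^2.\tag{7}$$
Round $k$ starts at road position $l_{i,k}=\tau_i+kP-i\Delta$. Put
$$\xi_{i,k}=\Big(\frac{(y_i-\rho_i)(l_{i,k})}{P^2},\ \frac{(y_i-\rho_i)'(l_{i,k})}{P}\Big),$$
and choose $u_{i,k}=\psi(\hat\xi_{i,k})$. The lead vehicle uses $\hat\xi_{0,k}=\xi_{0,k}$. A follower computes $\hat\xi_{i,k}$ by replacing $r$ with the base track $\hat q$ that the lead vehicle would generate from the steering sequence $S_i(k)$, continued by $+1$'s.

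#### 4.2.2. Analysis of the information lag

For a string $S$, let $\Phi(S)$ be the length of its longest common prefix with $(u_{0,0},u_{0,1},\dots)$, minus the number of its remaining letters. Define the lag $\Lambda_i(k)=k-\Phi(S_i(k))$. Then the first $(k-\Lambda_i(k))_+$ letters of $S_i(k)$ are correct.

**Lemma 6.** *For every follower $i$ in group $g$, every $k$ and every $x\ge0$,*
$$\mathbb P\big(\Lambda_i(k)>2g+x\big)\le8^{-x}.$$

*Proof.* Ignore the vehicles behind $i$ and regard $i$ as station $g$. Write $\Lambda^{(j)}$ for the lag of station $j$.

Call round $k$ *faulty* for group $j$ if a member rounds a line incorrectly, or if one of its relays, driven by the noise in one of its windows, would end in a wrong decision for some value of the bit. These events depend on disjoint noise increments, so they are independent over $(j,k)$. Each has probability at most $2^{-56}$ by (6). In a round that is not faulty, station $j$ receives the correct label.

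Call $(j,k)$ *bad* if some interval of rounds ending at $k$ is at least one quarter faulty for group $j$. If $(j,k)$ is not bad, tree decoding succeeds. We claim that, for every finite set $A$ of pairs,
$$\mathbb P(\text{all pairs in }A\text{ are bad})\le2^{-12|A|}.\tag{8}$$
By independence it suffices to treat one group. Select a witnessing interval for the latest round in $A$, then for the latest round of $A$ not yet covered, and so on. The intervals are disjoint, have total length $L\ge|A|$, and are determined by their successive lengths. There are at most $2^{L-1}$ choices for given $L$. For each choice, at least $L/4$ of the rounds are faulty with probability at most $2^L2^{-14L}$. Summing over $L\ge|A|$ proves (8).

Every string has exactly one neighbor at which $\Phi$ is larger by one, and $\Phi$ is smaller by one at the others. Along a shortest path, therefore, $\Phi$ never increases after it has decreased. Two steps toward a target either raise $\Phi$ by two or end at a value at least that of the target. Hence
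$$
\Lambda^{(j)}(k+1)\le
\begin{cases}
\max\{\Lambda^{(j)}(k)-1,\ \Lambda^{(j-1)}(k)+1\},&(j,k)\text{ not bad},\\
\Lambda^{(j)}(k)+3,&(j,k)\text{ bad}.
\end{cases}
$$

Trace this recursion backward from $\Lambda^{(g)}(k)$ until station 0 or round 0 is reached, where the lag is zero. Suppose the trace has $n$ steps, of which $n_h\le g$ change station and $n_b$ are bad. Then
$$\Lambda^{(g)}(k)\le n_h+3n_b-(n-n_h-n_b)\le2g+4n_b-n.$$
A lag above $2g+x$ thus requires $n\ge1$ and $n_b>(n+x)/4$. There are at most $3^n$ sequences of step types, and each determines its set of bad pairs. By (8), the probability is at most $\sum_{n\ge1}3^n8^{-(n+x)}\le8^{-x}$. ∎

#### 4.2.3. Analysis of the lateral error

Below, $C$ denotes constants independent of $r,i,k,l$ and $x$. Since $\tau_i\le ci$,
$$l_{i,k}-D_i\le kP-(c'-c)i.\tag{9}$$
In particular, $\xi_{i,0}=0$. By (7) and step (a), each sequence $(\xi_{i,k})_k$ satisfies the hypotheses of Lemma 5. The lead vehicle has no estimation error, so $q_0-r$ and its derivative are uniformly bounded.

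A follower's reconstruction $\hat q$ agrees with $q_0$ up to $(k-\Lambda_i(k))P$, and $|\hat q''-q_0''|\le2$. By (9), the points at which it is evaluated lie at most $X_{i,k}P$ beyond that position, where
$$X_{i,k}=\big(\Lambda_i(k)-(c'-c)i/P\big)_+ .$$
Consequently $\langle\hat\xi_{i,k}-\xi_{i,k}\rangle\le C(1+X_{i,k})$.

Set $\gamma=(c'-c)/P-2/(M\nu)$, which is positive by (5). Since $g\le1+i/(M\nu)$, Lemma 6 gives
$$\mathbb P(X_{i,k}>2+x)\le8^{-x-\gamma i}.$$
Fix a sufficiently small $\eta'>0$. By a union bound, outside an event of probability at most $C8^{-x-\gamma i}$, we have $X_{i,j}\le2+x+\eta'(k-j)$ for all $j<k$. Lemma 5 then gives $\langle\xi_{i,k}\rangle\le C(1+x)$.

Within a round, $|y_i''-\rho_i''|\le2$. Before round 0, both $y_i$ and $\rho_i$ vanish. Therefore, for every $l$,
$$\mathbb P\big(|y_i(l)-\rho_i(l)|>C(1+x)^2\big)\le C\,8^{-x-\gamma i}.\tag{10}$$

If $\Delta>\Delta_c$, take $c'=\Delta$. Then $\rho_i=r$, and summing (10) over $i$ proves Theorem 4(a).

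For arbitrary $\Delta$, (7) and (10) give
$$\mathcal E_m\le\tfrac\kappa2\big(1+\tfrac1\alpha\big)(c'-\Delta)_+^2m^2+C.$$
Divide by $m^2$ and let $m\to\infty$. Then let $c'\downarrow\Delta_c$ and $\alpha\uparrow(1-\kappa)/(2\kappa)$. This gives the upper bound in (4) and completes the proof of Theorem 4. ∎

**Remark 3.** Suppose the predecessor's heading is also recorded, in independent white noise of intensity $\sigma_\theta^2$. Part (a) still holds, since this record can be ignored. Let $\Theta(s)$ be the stable proper transfer function from $Y$ to $\theta$, and put $\sigma_e^{-2}=\sigma^{-2}+\|\Theta\|_{\mathcal H_\infty}^2\sigma_\theta^{-2}$. Lemma 1 holds for the pair of records after the free response of the heading is also subtracted, and Lemma 2 and Subsection 4.1 are unchanged. The one-hop estimate then rules out stability for $\Delta<1.53(\sigma_e/K)^{2/5}$.

### 4.3. Linear strategies

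Call a strategy **linear** if $Y_0$ depends linearly on $r$ and
$$Y_i(t)=\int_0^tk_i(t,u)\,dZ_i(u),\qquad i\ge1,$$
for deterministic kernels that are square integrable on bounded sets. We drop the curvature limit for this class, since a nondegenerate Gaussian track cannot satisfy it. Let $\mathcal E_m^{\rm lin}$ be the corresponding optimal error.

**Proposition 7.** *For all $m\ge1$ and $\Delta\ge0$,*
$$\mathcal E_m^{\rm lin}\ge\tfrac14\,\kappa^{1/5}(m\sigma^2)^{2/5}.$$
*There is a universal $C$ such that $\mathcal E_m^{\rm lin}\le C\kappa^{1/5}(m\sigma^2)^{2/5}$ whenever $\Delta\ge(\sigma/\kappa)^{2/5}m^{-3/10}$.*

*Proof.* See Appendix B. ∎

Accumulation of errors is thus unavoidable for linear controllers in this model, however large the gap.

## 5. Numerical values of the critical headway

A sensor with independent errors of standard deviation $\varsigma$ and frame period $T_s$ corresponds, in the white-noise approximation, to $\sigma^2=\varsigma^2v_xT_s$. With $K=a_{\max}/v_x^2$, Proposition 3 gives the critical time headway
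$$\frac{\Delta_c}{v_x}=c_*\Big(\frac{\varsigma^2T_s}{a_{\max}^2}\Big)^{1/5},$$
which does not depend on speed. Table 2 evaluates the bounds.

*Table 2. Critical headway for $T_s=0.1$ s and $a_{\max}=2$ m/s².*

| $\varsigma$ | Lower bound | Upper bound |
|---|---|---|
| 2 cm | 0.15 s | 0.33 s |
| 10 cm | 0.29 s | 0.62 s |
| 30 cm | 0.45 s | 0.96 s |

## 6. Conclusion

For the linear bicycle model with noisy position records and bounded lateral acceleration, the gap decides whether onboard sensing can keep lateral errors bounded. Below $c_*(\sigma/K)^{2/5}$, information about the path reaches the rear of the platoon too late, and the optimal error grows quadratically with the coefficient in (4). Above it, nonlinear controllers bound the errors of an infinite platoon, however close the path curvature is to the steering limit. Linear controllers cannot do so at any gap.

The positive result is an existence theorem. Its error constant is large, and the strategy is not proposed for implementation. The exact value of $c_*$ and stability at $\Delta=\Delta_c$ remain open.

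## Appendix A. Proof of Lemma 5

Let
$$G(x,v)=\tfrac23|x|^{3/2}+\tfrac12xv+\tfrac13|v|^3 .$$
This function is $C^1$ and, by Young's inequality, positive away from the origin. It is homogeneous of degree 3 under the dilations $(x,v)\mapsto(R^2x,Rv)$.

Where $G_v=0$, we have $x=-2v|v|$ and $vG_x=(\frac12-\sqrt2)v^2$. By compactness of $\{\langle\xi\rangle=1\}$ and homogeneity, there is $A>0$ such that $vG_x-A|G_v|<0$ away from the origin.

Put $V(\xi)=G(\lambda\xi)^{1/3}$ with $\lambda=A/(\beta-\kappa')$. Then $V$ is comparable to $\langle\xi\rangle$. The expression below is continuous, negative and homogeneous of degree zero away from the origin, so for some $\eta_0>0$,
$$vV_x-(\beta-\kappa')|V_v|\le-2\eta_0.$$
Let $\psi=-\operatorname{sign}V_v$, with value $+1$ where $V_v$ is zero or undefined.

Write $N_k=\langle\hat\xi_k-\xi_k\rangle$. Suppose $R=\langle\xi_k\rangle\ge C_1(1+N_k)$. After dilation by $1/R$, both $\hat\xi_k$ and the segment $[\xi_k,\xi_{k+1}]$ lie within $O(1/C_1)$ of the image of $\xi_k$. The mean value theorem, homogeneity, and uniform continuity of $\nabla V$ near $\{\langle\xi\rangle=1\}$ give
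$$
\begin{aligned}
V(\xi_{k+1})-V(\xi_k)&=v_kV_x(\xi_k)+V_v(\hat\xi_k)(v_{k+1}-v_k)+o(1)\\
&\le v_kV_x(\xi_k)-(\beta-\kappa')|V_v(\xi_k)|+o(1),
\end{aligned}
$$
uniformly as $C_1\to\infty$. Fix $C_1$ so that the last expression is at most $-\eta_0$.

If instead $\langle\xi_k\rangle<C_1(1+N_k)$, the step bounds give $V(\xi_{k+1})\le C_2(1+N_k)$ for a constant $C_2$. In both cases,
$$V(\xi_{k+1})\le\max\{V(\xi_k)-\eta_0,\ C_2(1+N_k)\}.$$
Iterating from $V(\xi_0)=0$ proves the lemma with $\eta=\eta_0/C_2$. ∎

## Appendix B. Proof of Proposition 7

Let $\varepsilon>0$ bound the worst-case error of a linear strategy. For $k=1,\dots,N$, let $\phi_k(l)=\frac{\kappa h^2}{2\pi^2}\sin^2(\pi l/h)$ on $[(k-1)h,kh]$, and zero elsewhere. Every sum $\sum_k\pm\phi_k$ is a desired path. Moreover $\|\phi_k\|^2=A^2h$, where $A=\sqrt{3/32}\,\kappa h^2/\pi^2$. Choose $h$ so that $A=9\varepsilon$. Then $h<17.1\sqrt{\varepsilon/\kappa}$.

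Work in $\mathcal L_2[0,L]$ with $L=Nh+m\Delta$ and inner product $(\cdot,\cdot)$. Let $f_{i,k}$ be the mean of $Y_i$ when $r=\phi_k$, and let $\varphi_k=\phi_k(\cdot-m\Delta)$. Put $A_N=A\sqrt{Nh}$ and $\varepsilon_N=\varepsilon\sqrt L$, with $N$ large enough that $A_N>\varepsilon_N$.

For every choice of signs, the mean of $Y_i$ is within $\varepsilon_N$ of $r(\cdot-i\Delta)$, whose norm is $A_N$. Averaging over the signs gives
$$\sum_k\|f_{i,k}\|^2\le(A_N+\varepsilon_N)^2,\qquad\sum_k(f_{m,k},\varphi_k)\ge A_N(A_N-\varepsilon_N).$$

Let $\mathcal K_i$ be the integral operator with kernel $k_i$, and set $g_{i,k}=\mathcal K_i^*\cdots\mathcal K_m^*\varphi_k$. Then $(f_{m,k},\varphi_k)=(f_{i-1,k},g_{i,k})$. By the Cauchy–Schwarz inequality, for $1\le i\le m$,
$$\sum_k\|g_{i,k}\|^2\ge A_N^2\Big(\frac{A_N-\varepsilon_N}{A_N+\varepsilon_N}\Big)^2.$$
The random part of $(Y_m,\varphi_k)$ is $\sigma\sum_i\int g_{i,k}\,dW_i$. Since the $\varphi_k$ are orthogonal, Bessel's inequality gives
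$$\sigma^2\sum_{i,k}\|g_{i,k}\|^2\le A^2h\,\mathbb E\|Y_m-\mathbb EY_m\|^2\le A^2h\,\varepsilon^2L.$$
Combining these bounds and letting $N\to\infty$ yields $\varepsilon^2h\ge0.64\,m\sigma^2$. Hence $\varepsilon^{5/2}\ge m\sigma^2\sqrt\kappa/32$, which is the lower bound.

For the upper bound, fix a smooth even probability density $\chi$ supported in $[-1,1]$. Let $\chi_h=\chi(\cdot/h)/h$, now with $h=(\sigma/\kappa)^{2/5}m^{-3/10}\le\Delta$. Take $Y_0=r$ and $k_i(t,u)=\chi_h(t-u-\Delta)$, which is causal.

The mean of $y_i$ is $\chi_h^{*i}*r$, so its bias is at most $\kappa mh^2/2$. The Fourier transform of $\chi$ is square integrable, and its modulus is bounded by a decaying Gaussian near zero and bounded away from one elsewhere. Plancherel's theorem therefore gives $\|\chi_h^{*j}\|^2\le C/(h\sqrt j)$. The variance of $y_i(l)$ is at most
$$\sigma^2\sum_{j\le m}\|\chi_h^{*j}\|^2\le2C\sigma^2\sqrt m/h.$$
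Substituting $h$ proves the upper bound. ∎
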